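# A Short Proof That Derived ω-Tree Languages Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Angluin, Antonopoulos and Fisman that the ω-tree languages derived from weak regular ω-word languages can be learned in polynomial time from membership and equivalence queries. The difficulty is to extract a rejected path from a rejected tree when the acceptor is unknown. We do this by querying periodic wildcard patterns of directions, and by growing a word that occurs infinitely often along some rejected path. One pumping argument proves the procedure correct for every deterministic Büchi target. The same procedure recovers counterexamples from subset queries that answer only "yes" or "no".

## 1. Introduction

In query learning, an algorithm identifies an unknown language by questioning a teacher [Ang88]. It may ask whether an example belongs to the language. It may also propose a hypothesis, which the teacher accepts or refutes with a counterexample. These queries suffice to learn regular languages of finite words in polynomial time [Ang87]. Maler and Pnueli [MP95] proved the same for the class $\mathbb{DwPW}$ of weak regular ω-languages, and Alluwayma, Li, Schewe and Tang [ALST25] have since reduced the number of queries.

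Angluin, Antonopoulos and Fisman [AAF19] carried this result over to infinite trees. The *derived* language $\mathit{Trees}_d(L)$ consists of the $d$-ary trees whose paths all lie in $L$. Their main theorem is that $\mathit{Trees}_d(\mathbb{DwPW})$ is learnable in polynomial time. Their algorithm simulates a learner for $L$, and only one step of the simulation is hard: given a tree outside $\mathit{Trees}_d(L)$, find an ultimately periodic path in it that is outside $L$.

For this step, [AAF19] converts the tree into a nondeterministic word acceptor and searches, in parallel for all its states, among the words that loop on a state. Each query is assembled from restricted, concatenated and iterated acceptors, whose out-degree must be controlled so that the result can be converted back into a tree. This takes five procedures and fourteen auxiliary statements (numbered 5.1, 5.2, 6.2 and 7.1–7.11 there).

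We use one procedure and three short lemmas (5.2, 7.1 and 7.2). Two changes make this possible.

- **We search among directions instead of labels.** Every sequence of directions is a path, and forcing the direction at chosen depths turns a $d$-ary tree into another $d$-ary tree. No nondeterminism or out-degree bound arises, and the search never mentions a state.
- **We maintain only that a word $y$ occurs infinitely often along some rejected path.** The word need not close a loop. It can always be extended, because some direction follows infinitely many of its occurrences.

We retain from [AAF19] the outer simulation and the treatment of positive counterexamples. We also retain the plan of growing a word by length-restricted queries, finding a period inside it, and then finding a prefix. All of this is proved below. The only result we import is the word learner of Maler and Pnueli.

We prove the main theorem of [AAF19] in full. Like theirs, our reduction applies to any learner for any class of deterministic Büchi languages. In that generality, the time bound of both reductions also depends on the size of the word learner's hypotheses. This dependence is not stated in [AAF19], and it is harmless for the main theorem; see Remark 7.4.

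Sections 2–4 fix the setting, Sections 5 and 6 describe the algorithm, and Section 7 proves it correct. The appendices give an example and treat subset queries.

## 2. Definitions

### 2.1. Words and trees

Fix a finite alphabet $\Sigma$ and a set $D=\{1,\dots,d\}$ of *directions*, where $d\ge1$. A *factor* of a word is a finite block of consecutive symbols. A *tree* is a map $t:D^+\to\Sigma$, and we regard $t(xi)$ as the label of the edge from node $x$ to node $xi$. The path $z=z_1z_2\cdots\in D^\omega$ carries the ω-word
$$t(z)=t(z_1)\,t(z_1z_2)\,t(z_1z_2z_3)\cdots.$$
We write $\mathit{paths}(t)=\{t(z): z\in D^\omega\}$.

### 2.2. Automata on words

A *deterministic Büchi word acceptor* (DBW) is a tuple $M=(Q,q_0,\delta,F)$ with $\delta:Q\times\Sigma\to Q$. A partial transition function is completed by adding a nonaccepting sink. The language $[\![M]\!]$ consists of the ω-words whose run visits $F$ infinitely often, and $\mathbb{DBW}$ is the class of these languages. The subclass $\mathbb{DwPW}$ is obtained by requiring every strongly connected component to be contained in $F$ or disjoint from it. We write $|M|$ for the number of states of any automaton $M$.

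### 2.3. Automata on trees

A *deterministic Büchi tree acceptor* (DBT) has instead a partial transition function $\delta:Q\times\Sigma^d\to Q^d$. Its run puts $q_0$ at the root. The state at a node and the $d$ outgoing labels determine the states at the children. A tree is accepted if the run is defined everywhere and visits $F$ infinitely often on every path.

## 3. Derived ω-tree languages

For $L\subseteq\Sigma^\omega$, let $\mathit{Trees}_d(L)=\{t:\mathit{paths}(t)\subseteq L\}$. For a class $\mathbb C$, let $\mathit{Trees}_d(\mathbb C)=\{\mathit{Trees}_d(L):L\in\mathbb C\}$.

A DBW $M$ gives a DBT $M^{T,d}$ with the same states, initial state and accepting states, and with transitions
$$(q,(\sigma_1,\dots,\sigma_d))\mapsto(\delta(q,\sigma_1),\dots,\delta(q,\sigma_d)).$$
It runs $M$ along every path, so it recognizes $\mathit{Trees}_d([\![M]\!])$.

The following converse serves only to compare the two measures of target size. Results of this kind for nondeterministic tree acceptors appear in [KSV06, KS15].

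**Lemma 3.1.** *If a DBT $H$ recognizes $\mathit{Trees}_d(L)$, then a DBW with at most $|H|+1$ states recognizes $L$.*

*Proof.* We may assume $L\neq\emptyset$. Delete the states of $H$ from which no tree is accepted, together with the transitions involving them. Let $M$ have the same states, initial state and accepting states, and let it move from $q$ on $\sigma$ to the first component of $\delta(q,(\sigma,\dots,\sigma))$. Complete $M$ with a sink.

If $w\in L$, then $H$ accepts the tree with $w$ on every path. The leftmost path of its run shows that $M$ accepts $w$.

Conversely, suppose $M$ accepts $w=\sigma_1\sigma_2\cdots$. For each $j\ge0$, label all edges leaving node $1^j$ with $\sigma_{j+1}$. Below each node $1^ji$ with $i\ne1$, attach a tree accepted from the state that $H$ assigns to that node. Then $H$ accepts the resulting tree, so $w\in L$. ∎

## 4. Learning tree languages

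Our goal is the following result, which is Theorem 4.1 of [AAF19].

**Theorem 4.1.** *Let $d\ge1$. The class $\mathit{Trees}_d(\mathbb{DwPW})$ can be learned in polynomial time from membership and equivalence queries.*

### 4.1. Representing examples

A word example is a pair $(u,v)\in\Sigma^*\times\Sigma^+$. It stands for $uv^\omega$ and has size $|uv|$.

A tree example is a finite automaton $A_t=(Q_t,s_0,\delta_t,\tau)$ with transitions $\delta_t:Q_t\times D\to Q_t$ and outputs $\tau:Q_t\times D\to\Sigma$. It stands for the tree $t(xi)=\tau(\delta_t(s_0,x),i)$ and has size $|A_t|$. For instance, the tree $\mathit{tree}_d(u,v)$ with $uv^\omega$ on every path has an automaton with $|uv|$ states that ignores its input.

### 4.2. Queries and running time

A *membership query* (MQ) asks whether an example is in the target language. An *equivalence query* (EQ) proposes an acceptor, a DBW for words and a DBT for trees. The answer is "yes" or an arbitrary example on which the hypothesis and the target disagree. An algorithm *learns* a class if, for every target in the class, it halts with a correct acceptor.

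Throughout, $n$ is the size of a smallest DBW for $L$. A learner for $L$ or $\mathit{Trees}_d(L)$ runs in *polynomial time* if, at every moment, its number of steps is bounded by a fixed polynomial in $n$ and the size of the largest counterexample received so far. By Section 3, measuring a tree target by its smallest DBT gives the same notion.

**Theorem 4.2** (Maler and Pnueli [MP95]). *The class $\mathbb{DwPW}$ has a polynomial time learner that uses MQs and EQs and whose hypotheses have at most $n$ states.*

Their bounds are in terms of the number of residuals $x^{-1}L=\{w:xw\in L\}$, and distinct states of a hypothesis represent distinct residuals (see also [ALST25, §§3–4]). There are at most $n$ residuals, since words that reach the same state of a DBW for $L$ have the same residual.

## 5. Framework of the reduction

We need two product constructions on a tree automaton $A_t$.

### 5.1. Testing a tree against a hypothesis

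Given a DBW $M$, define a DBW $A_t\times M$ over the alphabet $D$. It starts in $(s_0,q_0)$ and moves on direction $i$ from $(s,q)$ to
$$\big(\delta_t(s,i),\ \delta(q,\tau(s,i))\big).$$
A state $(s,q)$ is accepting if $q\in F$. Thus $A_t\times M$ accepts $z$ exactly when $M$ accepts $t(z)$.

**Lemma 5.1.** *In polynomial time one can decide whether $\mathit{paths}(t)\subseteq[\![M]\!]$ and, if not, find an example of size at most $|A_t||M|$ in $\mathit{paths}(t)\setminus[\![M]\!]$.*

*Proof.* The inclusion fails exactly when $A_t\times M$ has a reachable cycle without accepting states. In that case, graph search finds a simple such cycle and a shortest path to it from the initial state. Together they have at most $|A_t||M|$ edges, and their $\tau$-outputs form the example. ∎

### 5.2. Restricting a tree to a pattern

A *pattern* is a pair $(\alpha,\beta)$ of finite words over $D\cup\{\ast\}$, with $\beta$ nonempty. A word $z\in D^\omega$ *matches* the pattern if it agrees with $\alpha\beta^\omega$ at every position where the latter is not the wildcard $\ast$.

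**Lemma 5.2.** *From $A_t$ and $(\alpha,\beta)$ one can construct in polynomial time an automaton with $|A_t||\alpha\beta|$ states for a $d$-ary tree $t[\alpha,\beta]$ such that*
$$\mathit{paths}(t[\alpha,\beta])=\{t(z): z\text{ matches }(\alpha,\beta)\}.$$

*Proof.* Write $\alpha\beta=c_1\cdots c_r$. The states are the pairs $(s,j)\in Q_t\times\{1,\dots,r\}$, starting from $(s_0,1)$. In state $(s,j)$ on direction $i$, put $i'=i$ if $c_j=\ast$, and $i'=c_j$ otherwise. Output $\tau(s,i')$ and move to $(\delta_t(s,i'),j+1)$, where $r+1$ is read as $|\alpha|+1$.

On input $z$ the output is $t(z')$, where $z'$ is $z$ overwritten by the non-wildcard symbols of $\alpha\beta^\omega$. The words $z'$ so obtained are exactly those matching the pattern. ∎

If the pattern has no wildcards, every path of $t[\alpha,\beta]$ carries $t(\alpha\beta^\omega)$. Following direction $1$ until a state repeats then gives a word example for $t(\alpha\beta^\omega)$ of size at most $|A_t||\alpha\beta|$.

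## 6. The algorithm $\mathbf A_{\mathit{Trees}}$

Let $\mathbf A$ be a learner for a class $\mathbb C\subseteq\mathbb{DBW}$, and let $L\in\mathbb C$. To learn $\mathit{Trees}_d(L)$, the algorithm $\mathbf A_{\mathit{Trees}}$ runs $\mathbf A$ and acts as its teacher.

1. When $\mathbf A$ asks an MQ with $(u,v)$, ask an MQ with $\mathit{tree}_d(u,v)$ and pass on the answer.
2. When $\mathbf A$ asks an EQ with $M$, ask an EQ with $M^{T,d}$. If the answer is "yes", output $M^{T,d}$ and halt. Otherwise apply Lemma 5.1 to $M$ and the counterexample $A_t$.
   - (a) If this yields an example rejected by $M$, give it to $\mathbf A$.
   - (b) If not, give $\mathbf A$ the example returned by $\mathit{Findpath}(A_t)$, defined below.
3. When $\mathbf A$ halts with output $M$, output $M^{T,d}$ and halt.

### 6.1. Finding a rejected path

Fix a tree $t\notin\mathit{Trees}_d(L)$. Call $z\in D^\omega$ *bad* if $t(z)\notin L$. Write $\mathit{Bad}(\alpha,\beta)$ if some bad word matches $(\alpha,\beta)$. By Lemma 5.2,
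$$\mathit{Bad}(\alpha,\beta)\iff t[\alpha,\beta]\notin\mathit{Trees}_d(L),$$
so one MQ decides this condition. Below, $\ast^k$ denotes $k$ wildcards. The procedure does not need to know $n$.

**Procedure** $\mathit{Findpath}(A_t)$. Start with $y=u=\varepsilon$.

1. *Extend.* Search, in increasing order of $\max(k,\ell)$, for $k,\ell\ge0$ and $i\in D$ with $\mathit{Bad}(\ast^k,\ y\,i\,\ast^\ell)$. Replace $y$ by $yi$.
2. *Look for a period.* Test $\mathit{Bad}(\ast^k,v)$ for all $0\le k<|y|$ and all nonempty factors $v$ of $y$. If every test fails, return to step 1. Otherwise fix $k$ and $v$ from a successful test.
3. *Fill in the prefix.* While $|u|<k$, find $i\in D$ with $\mathit{Bad}(u\,i\,\ast^{k-|u|-1},\ v)$ and replace $u$ by $ui$. Then return the word example for $t(uv^\omega)$.

## 7. Correctness

### 7.1. Correctness of $\mathit{Findpath}$

Let $T$ be a DBW for $L$ with $n$ states, let $m=|A_t|$, and put $N=mn$. The acceptor $A_t\times T$ has $N$ states and rejects exactly the bad words. It is used only in the analysis.

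Call $y\in D^*$ *recurring* if it occurs infinitely often as a factor of some bad word.

**Lemma 7.1.** *Let $y$ be a nonempty recurring word.*

1. *$\mathit{Bad}(\ast^k,\ y\,\ast^\ell)$ holds for some $k,\ell<N$.*
2. *If $|y|\ge N$, then $\mathit{Bad}(\ast^k,v)$ holds for some $k<N$ and some nonempty factor $v$ of $y$.*

*Proof.* Run $A_t\times T$ on a bad word in which $y$ occurs infinitely often. Let $S$ be the set of states visited infinitely often. It contains no accepting state, and the run eventually stays in it. Hence any two states of $S$ are joined by a path inside $S$. Moreover, a late enough occurrence of $y$ is read along a path inside $S$, say from $p$ to $p'$.

(1) Let $u$ be a shortest word leading from the initial state to $p$. Let $x$ be a shortest word leading from $p'$ to $p$ inside $S$. Both have length less than $N$. The word $u(yx)^\omega$ is bad and matches $(\ast^{|u|},\ y\,\ast^{|x|})$.

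(2) If $|y|\ge N$, the path reading $y$ repeats a state. So a nonempty factor $v$ of $y$ leads from that state to itself inside $S$. Some word $u'$ of length less than $N$ reaches that state from the initial state, and $u'v^\omega$ is bad. ∎

**Lemma 7.2.** *If $t\notin\mathit{Trees}_d(L)$, then $\mathit{Findpath}(A_t)$ returns an example of size less than $2m^2n$ in $\mathit{paths}(t)\setminus L$. Its running time is polynomial in $m$, $n$ and $d$.*

*Proof.* We claim that $y$ is always recurring. This holds for $y=\varepsilon$, because a bad word exists. If $y$ occurs infinitely often in a bad word, then so does $yi$ for some $i\in D$. By Lemma 7.1(1), the search in step 1 therefore succeeds with $k,\ell<N$. Whichever triple $(k,\ell,i)$ it finds, a bad word matching $(\ast^k,\ y\,i\,\ast^\ell)$ contains $yi$ infinitely often. This proves the claim.

By Lemma 7.1(2), step 2 succeeds at the latest when $|y|=N$. Thus $k<N$ and $|v|\le N$.

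Step 3 maintains $\mathit{Bad}(u\,\ast^{k-|u|},\ v)$. A suitable $i$ always exists: take the symbol after $u$ in a bad word matching this pattern. At the end no wildcard remains, so $uv^\omega$ is bad. By Section 5.2, the example for $t(uv^\omega)$ has size at most $m|uv|<2mN$.

In total, the three steps make at most $dN^3$, $N^4$ and $dN$ tests, respectively. Every pattern has length less than $3N$, so Lemma 5.2 gives the time bound. ∎

### 7.2. Correctness of $\mathbf A_{\mathit{Trees}}$

At any moment of the simulation, let $m$ now denote the size of the largest counterexample tree received so far. Let $h$ be the size of the largest hypothesis refuted so far.

**Theorem 7.3.** *Let $d\ge1$, and let $\mathbf A$ learn a class $\mathbb C\subseteq\mathbb{DBW}$ in polynomial time from MQs and EQs. Then $\mathbf A_{\mathit{Trees}}$ learns $\mathit{Trees}_d(\mathbb C)$ from MQs and EQs, and at every moment its running time is polynomial in $n$, $m$ and $h$. In particular, it runs in polynomial time if the hypotheses of $\mathbf A$ have size polynomial in $n$.*

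*Proof.* We check that $\mathbf A$ receives correct answers about $L$. For MQs, we have $uv^\omega\in L$ exactly when $\mathit{tree}_d(u,v)\in\mathit{Trees}_d(L)$.

In case (a), $M^{T,d}$ rejects the counterexample $t$, so $t\in\mathit{Trees}_d(L)$. The example given to $\mathbf A$ therefore lies in $L\setminus[\![M]\!]$.

In case (b), $\mathit{paths}(t)\subseteq[\![M]\!]$, so $M^{T,d}$ accepts $t$ and hence $t\notin\mathit{Trees}_d(L)$. By Lemma 7.2, the example given to $\mathbf A$ lies in $[\![M]\!]\setminus L$.

Thus the simulation ends, either with an EQ answered "yes" or with $\mathbf A$ producing a DBW for $L$. In both cases the output recognizes $\mathit{Trees}_d(L)$.

By Lemmas 5.1 and 7.2, every counterexample given to $\mathbf A$ has size at most $\max(mh,\,2m^2n)$. So the number of steps of $\mathbf A$ is polynomial in $n$, $m$ and $h$. Since $\Sigma$ and $d$ are fixed, each query of $\mathbf A$ is answered in time polynomial in $n$, $m$ and the size of the query. ∎

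*Proof of Theorem 4.1.* Apply Theorem 7.3 to the learner of Theorem 4.2, for which $h\le n$. ∎

**Remark 7.4.** Theorem 7.12 of [AAF19] states the general reduction without the parameter $h$. However, the simulation used there needs this parameter just as ours does, because a word learner can force its own counterexamples to be long.

For example, take $\Sigma=\{a,b\}$, $d=2$, and the targets $L_j=\Sigma^\omega\setminus b^ja\Sigma^\omega$ for $j\ge1$, so that $n=\Theta(j)$. Let $\mathbf A$ find $j$ by MQs with $ba^\omega,b^2a^\omega,\dots$. Let it then propose $L_j\setminus a^{2^i}b\Sigma^\omega$ for $i=1,\dots,j$, and finally output an acceptor for $L_j$. Its $i$th counterexample has size greater than $2^i$, so $\mathbf A$ runs in polynomial time. Yet a tree teacher can refute every proposal with the two-state tree whose paths are $a\Sigma^\omega$. Either simulation then takes at least $2^j$ steps with $m=2$.

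We make no claim about whether a different reduction could remove the dependence on $h$.

## 8. Discussion

The search for a rejected path rests on Lemma 7.1. Its first part makes it possible to extend a recurring word using queries, and its second part shows that a long recurring word contains a period.

The acceptance condition enters in one way: every cycle inside a rejecting set of a Büchi acceptor is again rejecting. Without this property, Lemma 7.1(2) can fail. For instance, suppose the bad words over $\{1,2\}$ are those with infinitely many $1$s. Then every block of $2$s is recurring, but none is the period of a bad word. It would be interesting to know whether rejected paths can be found in polynomial time for deterministic parity targets.

## Appendix A. Example of $\mathit{Findpath}$

Let $d=2$, and let $t$ label direction $1$ with $a$ and direction $2$ with $b$. We identify directions with their labels. Suppose $L$ omits only the word $bb(aab)^\omega$.

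Step 1 may succeed in turn with the patterns $(\ast\ast,\ a{\ast}{\ast})$, $(\ast\ast,\ aa{\ast})$ and $(\ast\ast,\ aab)$. Step 2 fails for $y=a$ and $y=aa$. For $y=aab$ it succeeds with $k=2$ and $v=aab$. Step 3 changes the prefix from $\ast\ast$ to $b\ast$ and then to $bb$. The procedure returns an example for $bb(aab)^\omega$.

## Appendix B. Restricted subset queries

The procedure also gives Theorem 6.3 of [AAF19], which is not needed above. A *nondeterministic Büchi word acceptor* (NBW) has transitions $\delta:Q\times\Sigma\to2^Q$ and accepts a word if some run on it visits $F$ infinitely often. A *restricted subset query* with $M$ reports whether $[\![M]\!]\subseteq L$ and supplies no counterexample.

**Theorem B.1.** *Let $L$ be recognized by an unknown DBW $T$ with $n$ states. Given an NBW $M$ with $[\![M]\!]\not\subseteq L$, one can find an example in $[\![M]\!]\setminus L$ using restricted subset queries, in time polynomial in $|M|$ and $n$. If $M$ is deterministic, all the queries use DBWs.*

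*Proof.* We use the standard device of bounding the wait for an accepting state (compare [KPV09]). Let $M_r$ have states $Q\times\{0,\dots,r-1\}$, all accepting, and initial state $(q_0,0)$. For each $q'\in\delta(q,\sigma)$, it can move on $\sigma$ from $(q,c)$ to $(q',0)$ if $q'\in F$, and to $(q',c+1)$ if $q'\notin F$ and $c+1<r$. Then $[\![M_r]\!]\subseteq[\![M]\!]$.

We claim that $[\![M_r]\!]\not\subseteq L$ for $r=|M|n$. Pair an accepting run of $M$ on a word outside $L$ with the run of $T$ on that word. The pairs visited infinitely often form a strongly connected set $S$. No pair in $S$ is accepting for $T$, and some pair $p\in S$ is accepting for $M$. A shortest path to $p$ and a shortest nonempty cycle through $p$ inside $S$ each have length at most $r$. Following the path and then repeating the cycle spells a word in $[\![M_r]\!]\setminus L$.

Query $M_1,M_2,\dots$ until the answer for some $M_r$ is "no". Delete from $M_r$ the states from which no infinite run starts. Each remaining state has between $1$ and $d=|\Sigma||M|$ outgoing transitions. List them, with repetitions, as directions $1,\dots,d$, as in [AAF19, §5.2]. This defines an automaton $A_t$ with $\mathit{paths}(t)=[\![M_r]\!]$.

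Run $\mathit{Findpath}(A_t)$. To answer an MQ with $t[\alpha,\beta]$, label each transition of its automaton by its output, make all states accepting, and ask a restricted subset query with the resulting NBW. Lemma 7.2 gives the required example and the time bound.

If $M$ is deterministic, then transitions of $A_t$ with the same source and output have the same destination. The construction of Lemma 5.2 preserves this property. So every queried acceptor, completed with a sink, is a DBW. ∎
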